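# On H-Valued Continuous Robbins–Monro Processes with Unbounded Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Ali and Elnagar [1], following Yin and Zhu [2], studied the continuous Robbins–Monro process with randomly varying truncations in a Hilbert space. Their operator is bounded and uniformly continuous on bounded sets. We allow an arbitrary maximal monotone operator to be added to it, so that differential operators, discontinuities and convex constraints are admitted.

We prove that the truncations stop and that the process converges in norm with probability one. The Liapunov functional is Lipschitz on bounded sets, and its decrease is uniform on annuli, or merely strict under a compactness condition. The noise satisfies the Kushner–Clark condition. This is enough when the domain of the operator has an interior point. Otherwise we also require tightness of the noise or, for a subdifferential, a Besov condition.

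For subdifferentials we find the exact threshold. Let the space be infinite dimensional, let the gain be as in [1], and let $\rho$ be a concave sublinear modulus. Convergence holds for all such problems, and all noises whose primitive has modulus $\rho$, if and only if $\int_0^1\rho(h)h^{-3/2}dh<\infty$. We also show that the theorems of [1], which assume neither uniform decrease nor compactness, fail as stated in infinite dimension.

## 1. Formulation of the problem

Let $H$ be a real separable Hilbert space. We look for a point $\theta$ with $0\in f(\theta)$, where

$$f=B+g .$$

Here $g:H\to H$ is continuous and $B$ is a maximal monotone, possibly multivalued, operator with domain $D(B)$. Let $D$ be the closure of $D(B)$. The notation $B=\partial\varphi$ means that $B$ is the subdifferential of a proper lower semicontinuous convex function $\varphi$. The normal cone $N_\Gamma$ of a closed convex set $\Gamma$ is of this form.

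Fix $x^*\in D$ and radii $M(n)\uparrow\infty$ with $M(1)>\|x^*\|$. Given a gain $a$ and a noise $\xi$, put $t_0=0$ and, for $n=1,2,\dots$,

$$\frac{dx_n}{dt}\in-a(t)f(x_n(t))+a(t)\xi(t),\qquad x_n(t_{n-1})=x^*. \tag{1.1}$$

The path $x_n$ runs until the first time $t_n\le\infty$ at which $\|x_n\|=M(n)$. A finite $t_n$ is called a truncation. The process $x$ equals $x_n$ on $[t_{n-1},t_n)$. The case $B=0$ is the algorithm of [1], and the truncation device is due to Chen and Zhu [3].

We use the clock $s=\tau(t)=\int_0^ta$, and set

$$\zeta(\tau(t))=\xi(t),\qquad W(s)=\int_0^s\zeta,\qquad s_n=\tau(t_n).$$

Then (1.1) reads $x_n'+Bx_n\ni-g(x_n)+\zeta$, and we understand it in the weak sense of [4].

We need the following facts from [4, Chapter III]. For integrable $F$ and an initial value in $D$, the inclusion

$$u'+Bu\ni F \tag{1.2}$$

has a unique weak solution, which is continuous with values in $D$. If $F$ is smooth and the initial value is in $D(B)$, the solution is Lipschitz and strong, that is, (1.2) holds almost everywhere. Solutions $u_1,u_2$ with right sides $F_1,F_2$ satisfy, for $s\le s'$,

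$$\|(u_1-u_2)(s')\|\le\|(u_1-u_2)(s)\|+\int_s^{s'}\|F_1-F_2\|, \tag{1.3}$$

$$\|(u_1-u_2)(s')\|^2\le\|(u_1-u_2)(s)\|^2+2\int_s^{s'}\langle F_1-F_2,u_1-u_2\rangle . \tag{1.4}$$

In particular, every weak solution is a uniform limit of strong ones.

If $B=\partial\varphi$ and $F\in L^2$, the weak solution is strong. Away from the initial time, $u$ and $\varphi(u)$ are then absolutely continuous, and

$$\|u'\|^2+(\varphi(u))'=\langle F,u'\rangle\quad\text{a.e.} \tag{1.5}$$

**Remark 1.** If $g$ is Lipschitz on bounded sets, (1.3) and the contraction principle show that the process exists and is unique. For other $g$, our results apply to every solution.

## 2. Assumptions

**A1.** The gain $a$ is positive and continuous on $[0,\infty)$, and $\int_0^\infty a=\infty$.

We call the gain *regular* if, as in [1], it also satisfies

$$a\in C^1,\qquad a(t)\to0,\qquad |a'(t)|\le\gamma a(t)^2\ \text{ for some }\gamma\text{ and all large }t. \tag{2.1}$$

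Theorems 1 and 2 do not need (2.1).

**A2.** With probability one, $\xi$ is locally Bochner integrable,

$$\sup_{0\le h\le1}\|W(s+h)-W(s)\|\to0\qquad(s\to\infty), \tag{2.2}$$

and at least one of the following holds.

(a) $D(B)$ has an interior point, or $\dim H<\infty$.

(b) $B=\partial\varphi$, and $\beta(s)\to0$ as $s\to\infty$, where

$$\beta(s)=\sum_{j\ge0}2^{j/2}\Big(\int_s^{s+2}\|W(r+2^{-j})-W(r)\|^2dr\Big)^{1/2}.$$

(c) The noise is tight, in the sense that

$$\limsup_{s\to\infty}\int_s^{s+1}\|\zeta\|<\infty,\qquad \inf_E\ \limsup_{s\to\infty}\int_s^{s+1}\operatorname{dist}(\zeta,E)=0,$$

where $E$ runs over the finite dimensional subspaces of $H$.

**Remark 2.** Condition (2.2) is that of Kushner and Clark [5]. The assumption of [1] is

$$a(t)Z(t)\to0,\qquad Z(t)=\int_0^t\xi. \tag{2.3}$$

For a regular gain, (2.3) implies (2.2). Indeed, if $t$ is large and $0\le\tau(t')-\tau(t)\le1$, integration by parts gives

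$$\Big\|\int_t^{t'}a\xi\Big\|\le(2+\gamma)\sup_{r\ge t}a(r)\|Z(r)\|.$$

**Remark 3.** If (2.2) holds and $\int_s^{s+1}\|\zeta\|^p$ is bounded for some $p>1$, then $\beta(s)\to0$. Each term of the series tends to zero by (2.2). The increments of $W$ over a step $h$ are $O(h)$ in $L^1(s,s+2)$ and $O(h^{1-1/p})$ uniformly. The terms are therefore dominated by a convergent geometric series.

**A3.** The map $g$ is bounded and uniformly continuous on bounded sets, and $0\in f(\theta)$.

**A4.** There is a functional $V:H\to[0,\infty)$, Lipschitz on bounded sets, with $V(\theta)=0$ and the following properties. For some $R_0>\|x^*-\theta\|$,

$$V(x^*)<\inf\{V(x):x\in D,\ \|x-\theta\|=R_0\}. \tag{2.4}$$

For all $x\in D(B)\setminus\{\theta\}$ and $y\in f(x)$,

$$V'(x;y):=\limsup_{h\downarrow0}\frac{V(x)-V(x-hy)}h>0. \tag{2.5}$$

Moreover, one of the following holds.

(U) For all $0<r<R$, $\ \inf\{V'(x;y): r\le\|x-\theta\|\le R,\ y\in f(x)\}>0$.

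(C) $B=\partial\varphi$, and the sets $\{x:\varphi(x)\le R,\ \|x\|\le R\}$ are compact.

**Remark 4.** For differentiable $V$, (2.5) says $\langle V'(x),y\rangle>0$. Condition (2.4) is Chen's (cf. [6]), and it holds if $V\to\infty$ at infinity.

**Example 1.** Let $B=0$, so that A2(a) applies. If $\dim H<\infty$, then (C) holds with $\varphi=0$, and the assumptions of [1] imply ours. If $\dim H=\infty$, they imply ours once we add (U) and boundedness of $V'$ on bounded sets. The proofs in [1] use both without stating them. Example 4 shows that the theorems of [1] are false without (U). We need no second derivative of $V$.

**Example 2.** Let $B$ be any maximal monotone operator and let $g(x)=x-b$. Then A3 and A4(U) hold with $\theta=(I+B)^{-1}b$ and $V=\|x-\theta\|^2$. This includes the resolvent problems for the $p$-Laplacian, total variation and obstacles.

**Example 3.** Let $H=L^2(O)$, where $O$ is a bounded domain with first Dirichlet eigenvalue $\lambda_1$. Let $\varphi(x)=\int(\frac12|\nabla x|^2+\frac14x^4)$ on $H_0^1\cap L^4$, and let $g(x)=-\lambda_1x$. Then $f(x)=-\Delta x+x^3-\lambda_1x$. For $V=\|x\|^2$ we have $V'(x;f(x))\ge2\int x^4$, and (C) follows from Rellich's theorem.

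The pathwise convergence theorems in infinite dimension that we know of require an operator bounded on bounded sets (cf. [1], [2], [7], [8], [9]). This excludes differential operators on $L^2$. For the bounded operators treated in [7], [8], the discrete form of (2.2) is necessary and sufficient. Section 4 shows that (2.2) is no longer sufficient for unbounded operators, and determines what replaces it for subdifferentials. Seidler and Žák [10] treat unbounded operators in a variational setting, with Wiener noise and Itô calculus. We do not cover Wiener noise, but we need no martingale structure and no growth or coercivity condition on $B$.

Several of our tools are adapted from other work. Comparison with a noiseless path on short intervals is the method of [5], and the level crossing argument is that of [3], [6]. Lemma 3.1 adapts the estimate of Cépa [11] and Răşcanu [12] for the Skorokhod problem. Compactness of the values of a forcing term was exploited by Bothe [13]. The Besov pairing in Lemma 3.2 was used for evolution inequalities by Savaré [14].

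## 3. Main Results

We first show that the noise has little effect on late unit intervals, and then that $V$ decreases on those intervals. Throughout, we fix a sample point at which A2 holds and use the clock $s$.

Replacing $B,g$ by $B+g(\theta)$, $g-g(\theta)$ changes neither $f$ nor the assumptions. So we suppose that $0\in B\theta$ and $g(\theta)=0$. When $B=\partial\varphi$, we also suppose that $\varphi\ge\varphi(\theta)=0$.

On $[s,s+1]$, consider the solutions of

$$u'+Bu\ni F+\zeta,\qquad v'+Bv\ni F,\qquad u(s)=v(s)=u_0. \tag{3.1}$$

Let $\Delta_R(s)$ be the supremum of $\max\|u-v\|$ over all $u_0\in D$ with $\|u_0-\theta\|\le R$ and all measurable $F$ with $\|F\|\le R$.

**Lemma 3.1.** *Let $K$ be a bounded closed convex symmetric set. Suppose that, for some $z_0\in H$ and $c>0$,*

$$\langle y,z-x\rangle\le c(1+\|x-z_0\|)\qquad\text{for } z\in z_0+K,\ x\in D(B),\ y\in Bx. \tag{3.2}$$

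*If $\delta\le\frac12$ and $W(s+h)-W(s)\in\delta K$ for $0\le h\le1$, then $\Delta_R(s)\le C\sqrt\delta$, with $C$ independent of $s$ and $\delta$.*

**Proof.** Put $w=W-W(s)$ on $[s,s+1]$, and $w=0$ to the left of $s$. Mollifying $w$ over past times keeps its values in $\delta K$, keeps $w(s)=0$, and approximates $w'$ in $L^1$. By (1.3), we may therefore assume that $w$ and $F$ are smooth and that $u_0\in D(B)$.

Let $\eta=F+w'-u'\in Bu$ and $\bar\eta=F-v'\in Bv$. Put $p(y)=\sup_{z\in K}\langle y,z\rangle$. Then $|\langle y,w\rangle|\le\delta p(y)$, and (3.2) gives

$$p(\eta)\le\langle\eta,u-z_0\rangle+c(1+\|u-z_0\|).$$

The function $\tilde u=u-w$ has derivative $F-\eta$. Hence

$$\tfrac12\big(\|\tilde u-z_0\|^2\big)'+\tfrac12p(\eta)\le R\|\tilde u-z_0\|+c(1+\|\tilde u-z_0\|+\|w\|).$$

Gronwall's inequality bounds $\tilde u$, and integration then gives $\int_s^{s+1}p(\eta)\le C_1$. The same argument with $w=0$ gives $\int_s^{s+1}p(\bar\eta)\le C_1$. By monotonicity,

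$$\tfrac12\big(\|\tilde u-v\|^2\big)'=-\langle\eta-\bar\eta,u-v\rangle+\langle\eta-\bar\eta,w\rangle\le\delta\big(p(\eta)+p(\bar\eta)\big).$$

Thus $\|u-v\|\le\|w\|+2\sqrt{C_1\delta}$. ∎

**Lemma 3.2.** *If $B=\partial\varphi$, then*

$$\Delta_R(s)^2\le116\,\beta(s)\,(R+\beta(s)).$$

**Proof.** By translation, take $\theta=0$ and the interval $[0,1]$. Assume $\beta=\beta(0)<\infty$. For $z:\mathbb R\to H$, write

$$\nabla_hz=z(\cdot+h)-z,\qquad [z]=\sup_{h>0}h^{-1/2}\|\nabla_hz\|_{L^2(\mathbb R)}.$$

This seminorm is translation invariant. For every interval $I$,

$$[1_Iz]\le[z]+\sqrt2\sup\|z\|. \tag{3.3}$$

*Step 1.* If $z$ is bounded, measurable and zero outside $[0,1]$, then

$$\Big|\int\langle z,\zeta\rangle\Big|\le\beta\,[z]. \tag{3.4}$$

Indeed, $\nabla_hW/h\to\zeta$ in $L^1(0,1)$ as $h\to0$, and

$$\frac{\nabla_hW}{h}-\frac{\nabla_{2h}W}{2h}=-\frac{\nabla_h^2W}{2h}.$$

Sum this identity over $h=2^{-j}$ and move one difference onto $z$. This gives

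$$\int\langle z,\zeta\rangle=\int\langle z,\nabla_1W\rangle-\sum_{j\ge1}2^{j-1}\int\big\langle z(\cdot-2^{-j})-z,\ \nabla_{2^{-j}}W\big\rangle .$$

All integrands vanish outside $[0,2]$, and $\|z\|_{L^2}\le[z]$. The Cauchy–Schwarz inequality proves (3.4).

*Step 2.* For $z\in H$ and $0\le s\le s'\le1$,

$$\tfrac12\|u(s')-z\|^2+\int_s^{s'}\varphi(u)\le\tfrac12\|u(s)-z\|^2+(s'-s)\varphi(z)+\int_s^{s'}\langle F+\zeta,u-z\rangle . \tag{3.5}$$

For strong solutions, this is the integrated subgradient inequality. It passes to weak solutions by lower semicontinuity and Fatou's lemma.

Extend $u$ by zero outside $[0,1]$, and put

$$S=\sup\|u\|,\qquad\Phi=\int_0^1\varphi(u),\qquad Q=[u]+\sqrt2S.$$

Taking $z=0$ in (3.5) shows that $\Phi<\infty$. Next let $0<h<1$, take $z=u(s)$ and $s'=s+h$, and integrate over $s\in[0,1-h]$. We obtain

$$\tfrac12\int_0^{1-h}\|\nabla_hu\|^2\le h\Phi+2hRS+\int_0^h\!\int_k^{1-h+k}\langle\zeta(r),u(r)-u(r-k)\rangle\,dr\,dk. \tag{3.6}$$

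The two ends of $[0,1]$ contribute at most a further $2hS^2$ to $\|\nabla_hu\|^2_{L^2(\mathbb R)}$. For $h\ge1$, the whole squared norm is at most $2hS^2$.

The last term of (3.6) is at most $2hS\int_0^1\|\zeta\|$. Hence $Q<\infty$.

*Step 3.* Put $P=\frac12R^2+RS+\beta Q$. By (3.3), (3.4) and (3.5) with $z=0$,

$$S^2\le2P,\qquad\Phi\le P.$$

By (3.3) and (3.4), the last term of (3.6) is at most $2h\beta Q$. Therefore

$$[u]^2\le2\Phi+4RS+4\beta Q+2S^2\le10P,$$

$$Q^2\le2[u]^2+4S^2\le28P\le14R^2+28(R+\beta)Q.$$

Since $Q$ is finite, it follows that $Q\le29(R+\beta)$. The same argument without noise bounds the corresponding quantity for $v$ by $29R$. Finally, (1.4), (3.3) and (3.4) give

$$\|u(s)-v(s)\|^2\le2\int_0^s\langle\zeta,u-v\rangle\le116\,\beta(R+\beta).\qquad∎$$

**Lemma 3.3.** *Under A2, $\Delta_R(s)\to0$ as $s\to\infty$, for every $R$.*

**Proof.** Case (b) follows from Lemma 3.2. In the other cases we use monotonicity in the form

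$$\langle y,z-x\rangle\le\langle y_z,z-x\rangle\qquad(y\in Bx,\ y_z\in Bz). \tag{3.7}$$

A maximal monotone operator is bounded near each interior point $z_0$ of its domain [4, Chapter II]. If such a point exists, (3.7) gives (3.2) with $K$ a small ball. Then (2.2) and Lemma 3.1 apply.

For the remaining cases, let $H_0$ be the linear span of $D(B)-D(B)$, and let $P_0$ be the orthogonal projection onto its closure. By maximality, $Bx+H_0^\perp=Bx$ for $x\in D(B)$. So replacing $\zeta$ by $P_0\zeta$ does not change $u$ in (3.1).

Let $E\subset H_0$ be a finite dimensional subspace, with orthogonal projection $P_E$. Choose finitely many points of $D(B)$ whose differences span a space containing $E$, and let $z_0$ be their barycentre. Their convex hull contains $z_0+K$ for a small ball $K$ of $E$. By (3.7), the inequality in (3.2) holds at each chosen point, and hence on their convex hull. Lemma 3.1 and (2.2) now prove the assertion for the noise $P_E\zeta$. If $\dim H<\infty$, take $E=H_0$ to finish case (a).

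In case (c), let $\varepsilon>0$. Choose a finite dimensional $E_1$ with $\limsup\int_s^{s+1}\operatorname{dist}(\zeta,E_1)\le\varepsilon$. Then choose $E\subset H_0$ so that $\|(P_0-P_E)z\|\le\varepsilon\|z\|$ on $E_1$. We have

$$\|(P_0-P_E)\zeta\|\le\varepsilon\|\zeta\|+\operatorname{dist}(\zeta,E_1).$$

By (1.3),

$$\limsup_{s\to\infty}\Delta_R(s)\le\varepsilon\Big(1+\limsup_{s\to\infty}\int_s^{s+1}\|\zeta\|\Big).$$

Let $\varepsilon\to0$. ∎

Fix $R$. Let $L$ be a Lipschitz constant of $V$, and $G$ a bound for $\|g\|$, on $\{\|x-\theta\|\le R+2\}$. For $\delta\le1$, a *$\delta$-path* is a weak solution of

$$v'+Bv\ni-g(v)+e,\qquad\|e\|\le\delta,\qquad\|v-\theta\|\le R.$$

**Lemma 3.4.** *Assume A3 and A4.*

*(i) Every $\delta$-path on $[0,T]$, with $T\le1$, satisfies $V(v(T))\le V(v(0))+L\delta$.*

*(ii) For each $r>0$ there are $\delta,\lambda>0$ such that every $\delta$-path on $[0,1]$ with $\|v(1)-\theta\|\ge r$ satisfies $V(v(1))\le V(v(0))-\lambda$.*

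**Proof.** Approximate $v$ uniformly by strong solutions $v_m$ whose right sides $F_m$ tend to $-g(v)+e$ in $L^1$. Then $e_m=F_m+g(v_m)\to e$ in $L^1$, and $y_m=e_m-v_m'\in f(v_m)$.

Let $m$ be large, and consider a time at which $v_m$ and $V(v_m)$ are differentiable. If $v_m\ne\theta$ there, the Lipschitz property gives

$$(V(v_m))'\le-V'(v_m;y_m)+L\|e_m\|. \tag{3.8}$$

If $v_m=\theta$, the derivative is zero because $V$ has a minimum at $\theta$. Integrating and letting $m\to\infty$ proves (i).

Suppose (U) holds. By (1.3),

$$\|v(1)-\theta\|\le\|v(s)-\theta\|+(G+1)(1-s).$$

So $\|v-\theta\|\ge r/2$ on a final interval of length $\ell=\min\{1,r/(2G+2)\}$. Let $\lambda_0>0$ be a lower bound in (U) for the radii $r/4$ and $R+1$. Then (3.8) gives

$$V(v(1))\le V(v(0))-\ell\lambda_0+L\delta,$$

which proves (ii) for small $\delta$.

Suppose (C) holds and (ii) fails. Then there are $(1/m)$-paths $v_m$ with

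$$\|v_m(1)-\theta\|\ge r,\qquad V(v_m(1))>V(v_m(0))-1/m.$$

By (i), $V(v_m(1))\ge V(v_m(\frac12))-(1+L)/m$.

Inequality (3.5) with $z=\theta$ bounds $\int_0^1\varphi(v_m)$. So $\varphi(v_m)$ is bounded, uniformly in $m$, at some time in $(0,\frac12)$. By (1.5), both $\sup_{[1/2,1]}\varphi(v_m)$ and $\int_{1/2}^1\|v_m'\|^2$ are bounded. By (C) and the Arzelà–Ascoli theorem, a subsequence converges uniformly on $[\frac12,1]$ to some $v$.

By (1.3), this limit solves $v'+Bv\ni-g(v)$, and it is a strong solution. It satisfies $v(1)\ne\theta$ and $V(v(1))\ge V(v(\frac12))$. But the computation (3.8), with zero error, shows that $(V(v))'\le0$ a.e., with strict inequality a.e. near $1$. This is a contradiction. ∎

**Lemma 3.5.** *Assume A1–A4, and let $R,r>0$. There is $\lambda>0$ such that the following holds for every $\varepsilon>0$ and all sufficiently large $s$. Let $[s,s']\subset[s_{n-1},s_n]$, with $\|x_n-\theta\|\le R$ on $[s,s']$.*

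*(i) If $s'=s+1$ and $\|x_n(s')-\theta\|\ge r$, then $V(x_n(s'))\le V(x_n(s))-\lambda$.*

*(ii) If $\|x_n-\theta\|\ge r$ throughout $[s,s']$, then*

$$V(x_n(s'))\le V(x_n(s))-\lambda\lfloor s'-s\rfloor+\varepsilon .$$

**Proof.** First let $s'-s\le1$. Let $v$ solve $v'+Bv\ni-g(x_n)$ with $v(s)=x_n(s)$. Then

$$\|x_n-v\|\le\Delta_{\max(R,G)}(s),$$

which tends to zero by Lemma 3.3. Put $e=g(v)-g(x_n)$. By A3, $v$ is a $\delta(s)$-path for the radius $R+1$, where $\delta(s)\to0$ independently of $n$ and $s'$.

Lemma 3.4(ii), applied with $r/2$, gives (i) after halving its constant $\lambda$. Lemma 3.4(i) shows that $V(x_n)$ increases by at most $\varepsilon$ on $[s,s']$. To obtain (ii), divide a general interval into unit intervals and one remainder. ∎

**Theorem 1.** *Under A1–A4, the number of truncations is finite with probability one.*

**Proof.** Suppose that every $s_n$ is finite. For large $n$, the path $x_n$ reaches the sphere $\|x-\theta\|=R_0$, for the first time at some $s_n'\le s_n$. Let $G$ and $L$ correspond to $R_0$. Comparison with the constant solution $\theta$ in (1.3) gives

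$$0<R_0-\|x^*-\theta\|\le\int_{s_{n-1}}^{s_n'}(G+\|\zeta\|).$$

Since $\zeta$ is locally integrable, $s_n\to\infty$.

By (2.4), choose $\ell>V(x^*)$ and $\varepsilon>0$ such that $V>\ell+\varepsilon$ at all points of $D$ on this sphere. Let $s$ be the last time before $s_n'$ at which $V(x_n)=\ell$. On $[s,s_n']$ we have $V(x_n)\ge\ell$, and so

$$\ell/L\le\|x_n-\theta\|\le R_0 .$$

For large $n$, Lemma 3.5(ii) gives $V(x_n(s_n'))\le\ell+\varepsilon$. This contradicts the choice of $\ell$ and $\varepsilon$. ∎

**Theorem 2.** *Under A1–A4, $\|x(t)-\theta\|\to0$ with probability one as $t\to\infty$.*

**Proof.** After the last truncation, $\|x-\theta\|\le R$ for some $R$. Let $\ell>0$, and apply Lemma 3.5(ii) with $r=\ell/L$ and $\varepsilon=\ell$.

Since $V\ge0$, the process cannot remain in $\{V\ge\ell\}$ forever. Thus $V(x)<\ell$ at arbitrarily late times. On any sufficiently late excursion above the level $\ell$, the same inequality gives $V(x)\le2\ell$. Hence $V(x(s))\to0$.

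Now let $r>0$ be arbitrary. If $\|x(s+1)-\theta\|\ge r$ for arbitrarily large $s$, Lemma 3.5(i) gives $V(x(s))\ge\lambda$ at those times. This is impossible. ∎

**Corollary.** *Assume A3 and A4, and let $a(t)=c/(1+t)$ with $c>0$. Let $\xi$ be a measurable stationary ergodic process with $\mathbb E\|\xi(0)\|<\infty$ and $\mathbb E\xi(0)=0$. Then Theorems 1 and 2 hold with no further condition on $B$.*

**Proof.** The ergodic theorem gives (2.3), and hence (2.2). Let $E_k$ be increasing finite dimensional subspaces with dense union. Apply the ergodic theorem and Remark 2 to the centred versions of $\|\xi\|$ and $\operatorname{dist}(\xi,E_k)$. Almost surely, the integrals in A2(c) converge to $\mathbb E\|\xi(0)\|$ and $\mathbb E\operatorname{dist}(\xi(0),E_k)$. The latter tends to zero as $k\to\infty$, by dominated convergence. ∎

## 4. Necessary and sufficient conditions

Let $\rho$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\rho(0)=0$ and $\rho(h)/h\to0$ as $h\to\infty$. We say that a locally integrable noise path *has modulus $\rho$* if

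$$\Big\|\int_t^{t+h}\xi\Big\|\le\rho(h)\qquad(t,h\ge0).$$

We shall prove that convergence for subdifferentials is decided by the test

$$\int_0^1\frac{\rho(h)}{h^{3/2}}\,dh<\infty. \tag{4.1}$$

Necessity rests on the next lemma. Its curves are screw lines in the sense of von Neumann and Schoenberg [15]. The construction was suggested by the multiplier inequalities of Zames and Falb [16] and by their exactness in high dimension [17].

**Lemma 4.1.** *Suppose that (4.1) fails, and let $m>0$. There are an infinite dimensional separable Hilbert space $X$, a closed convex set $\Gamma\subset X$, and smooth curves $u:[0,1]\to\Gamma$ and $w:[0,1]\to X$ such that*

$$u'+N_\Gamma(u)\ni w',\qquad u(0)=0,\qquad\|u(1)\|\ge m,$$

$$\|w(t)-w(t')\|\le\rho(|t-t'|).$$

**Proof.** *Step 1: decomposition of $\rho$.* Put $h_j=2^{-j}$ for $j\ge0$. Let $\tilde\rho$ be the piecewise linear interpolant of $\rho$ at these points. By concavity, $\tilde\rho\le\rho\le2\tilde\rho$ on $[0,1]$, and

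$$\tilde\rho(h)=\sum_{j\ge0}\mu_j\min(h,h_j),\qquad\mu_j\ge0.$$

Here $\mu_0$ is the slope on $[\frac12,1]$, and the other $\mu_j$ are the successive differences of slopes.

Put $c_j=\mu_j\sqrt{h_j}$. Since $\int_0^\infty\min(h,h_j)h^{-3/2}dh=4\sqrt{h_j}$, the failure of (4.1) gives $\sum c_j=\infty$. Choose a large $J$ with $c_J>0$. For $0\le j\le J$, define

$$d_j=\sum_{i=j}^Jc_i,\qquad b_j=\frac{d_j^2-d_{j+1}^2}{d_j},\qquad\kappa_j=\sum_{l=0}^j2^{-l},$$

with $d_{J+1}=0$. Then $0\le b_j\le2c_j$ and $\kappa_j\le2$.

*Step 2: a scalar inequality.* Fix $\chi\in C_c^\infty(0,1)$ such that $\psi=\chi'$ has norm one in $L^2(\mathbb R)$. Put

$$q(y)=\tfrac12\|\psi(\cdot-y)-\psi\|^2.$$

This function is smooth, even, positive for $y\ne0$, and equal to $1$ for $|y|\ge1$. Also $q''(0)=\|\psi'\|^2>0$. Hence $q(y)\ge c\min(y^2,1)$ for some $c>0$.

We claim that there is $\Lambda$, depending only on $\chi$, such that

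$$\Big|\sum_{l=0}^i\big(q'(2^{-l}y)-2^{-l}q'(y)\big)\Big|\le\Lambda q(y)\qquad(i\ge0,\ y\in\mathbb R). \tag{4.2}$$

For $|y|\le1$, the linear terms in Taylor's formula cancel, so the $l$-th summand is $O(2^{-l}y^2)$. For $|y|\ge1$, we have $q'(y)=0$. The $l$-th summand then vanishes unless $2^{-l}|y|<1$, in which case it is $O(2^{-l}|y|)$. So the sum is bounded. This proves (4.2).

*Step 3: the curves.* Define isometries of $L^2(\mathbb R)$ by

$$(T_j(t)z)(y)=h_j^{-1/2}z\big((y-t)/h_j\big).$$

Put $U_j(t)=\sqrt{h_j}\,T_j(t)\psi$. In $X=L^2(\mathbb R)^{J+1}$, define $u$ and $w$ by their components

$$u_j=d_jU_j,\qquad w_j(t)=b_j\sqrt{h_j}\,T_j(t)(\kappa_j\psi-\Lambda\chi).$$

Then $w_j'=b_j(\kappa_jU_j'+\Lambda U_j/h_j)$. With $h=t-t'$, we have

$$\langle U_j(t),U_j(t)-U_j(t')\rangle=h_j\,q(h/h_j),$$

$$\langle U_j'(t),U_j(t)-U_j(t')\rangle=q'(h/h_j).$$

Now use $b_jd_j=d_j^2-d_{j+1}^2$ and $d_j^2=\sum_{i=j}^J(d_i^2-d_{i+1}^2)$. This yields

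$$\begin{aligned}
&\langle w'(t)-u'(t),\,u(t)-u(t')\rangle\\
&\quad=\sum_{i=0}^J(d_i^2-d_{i+1}^2)\Big[\Lambda q(h/h_i)+\kappa_iq'(h/h_i)-\sum_{j=0}^iq'(h/h_j)\Big].
\end{aligned}$$

Each bracket is nonnegative, by (4.2) with $y=h/h_i$. This holds for all $t,t'$. Therefore $w'(t)-u'(t)\in N_\Gamma(u(t))$, where $\Gamma$ is the closed convex hull of $u([0,1])$.

*Step 4: sizes.* For $z\in C_c^\infty$,

$$\|T_j(t)z-T_j(t')z\|\le\min\{2\|z\|,\ \|z'\|\,|h|/h_j\}.$$

So there is $C$, depending only on $\chi$, such that

$$\|w(t)-w(t')\|\le C\sum_jc_j\sqrt{h_j}\min(1,|h|/h_j)\le C\rho(|h|).$$

On the other hand, the component $j=0$ gives

$$\|u(1)-u(0)\|\ge\sqrt2\,d_0=\sqrt2\sum_{j\le J}c_j.$$

Translate $u$ and $\Gamma$ by $-u(0)$, divide $u,w,\Gamma$ by $C$, and take $J$ large. ∎

**Theorem 3.** *Let $\dim H=\infty$, let the gain be regular, and let $\rho$ be as above. The following are equivalent.*

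*(i) The test (4.1) holds.*

*(ii) For every $f=\partial\varphi+g$ and $x^*$ satisfying A3 and A4, and every noise path with modulus $\rho$, there are finitely many truncations and $x(t)\to\theta$.*

*If (i) fails, infinitely many truncations occur in an example with $f=N_\Gamma+I$, $x^*=\theta=0$, and a noise of modulus $\rho$ that also satisfies (2.3).*

**Proof.** Assume (i). Let $s$ be large and put $\alpha=a(\tau^{-1}(s))$. By (2.1), $\log a$ is $\gamma$-Lipschitz in the new clock. So the gain is comparable to $\alpha$ on $[s,s+3]$.

A subinterval $[r,r+h]$ with $h\le1$ corresponds to an interval $[t,t']$ of length at most $Ch/\alpha$. Integration by parts and concavity give

$$\|W(r+h)-W(r)\|\le\Big(a(t')+\int_t^{t'}|a'|\Big)\rho(t'-t)\le C\alpha\,\rho(h/\alpha).$$

Since $\alpha\rho(1/\alpha)\to0$, (2.2) holds. Moreover, for any fixed $Y>0$ and all large $s$,

$$\begin{aligned}
\beta(s)&\le C\alpha\sum_{j\ge0}2^{j/2}\rho(2^{-j}/\alpha)\le C'\sqrt\alpha\int_0^{1/\alpha}\frac{\rho(y)}{y^{3/2}}\,dy\\
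&\le C'\Big(\sqrt\alpha\int_0^Y\frac{\rho(y)}{y^{3/2}}\,dy+\frac{2\rho(Y)}Y\Big).
\end{aligned}$$

Let $s\to\infty$ and then $Y\to\infty$. This proves A2(b), and Theorems 1 and 2 give (ii).

Now assume that (i) fails. We work in the original time. For $n\ge1$, choose $\varepsilon_n>0$ with

$$\varepsilon_n\Big(\max_{[n,n+1]}\frac1a+\int_n^{n+1}\Big|\Big(\frac1a\Big)'\Big|\Big)\le2^{-n}.$$

Apply Lemma 4.1 to $\varepsilon_n\rho$ with $m=n$, obtaining $X_n,\Gamma_n,u_n,w_n$. Identify $H$ with $\bigoplus X_n$. Let $\Gamma$ consist of the vectors whose $n$-th component lies in $\Gamma_n$ for every $n$. Then $f=N_\Gamma+I$ satisfies A3 and A4(U), with $\theta=0$ and $V=\|x\|^2$.

Set $\xi=0$ on $[0,1)$, and

$$\xi(t)=\frac{w_n'(t-n)}{a(t)}\in X_n\qquad(n\le t<n+1).$$

Integrating by parts on each of these intervals gives

$$\Big\|\int_t^{t+h}\xi\Big\|\le\sum_{n\ge1}2^{-n}\rho(\min(h,1))=\rho(\min(h,1)).$$

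Thus $\xi$ has modulus $\rho$. Its primitive is bounded, so (2.3) also holds.

Suppose there are finitely many truncations, and that $\|x\|\le M$ after the last one. The equation separates into its components. For large $n$, the $X_n$-component $p$ of $x$ is zero up to time $n$. Since $N_{\Gamma_n}$ takes conical values, on $[n,n+1]$ it solves

$$p'+N_{\Gamma_n}(p)\ni w_n'(\cdot-n)-ap.$$

By (1.3), $\|p(n+1)-u_n(1)\|\le M\sup a$. Hence $n\le M(1+\sup a)$ for all large $n$, which is impossible. ∎

For instance, if $\rho(h)=\sqrt h\,(\log(1/h))^{-b}$ near zero, then (ii) holds exactly when $b>1$.

We next show that the noise assumption (2.3) of [1] is insufficient for every unbounded linear $B$. We use Baillon's theorem [18] (cf. [19, Proposition 2.5]) in the following form. Let $-T$ generate a $C_0$-semigroup $S$ on a Hilbert space. Suppose that, for every continuous $w$ on $[0,1]$, the convolution $S*w$ takes values in $D(T)$ and $T(S*w)$ is continuous. Then $T$ is bounded.

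**Theorem 4.** *Let the gain be regular, and let $B$ be a single-valued linear maximal monotone operator. Put $f=B+I$ and $x^*=\theta=0$. The number of truncations is finite for every noise path satisfying (2.3) if and only if $B$ is bounded.*

**Proof.** If $B$ is bounded, then $D(B)=H$, and Theorem 1 applies.

Let $B$ be unbounded. Put $T=B+I$, and let $S$ be the contraction semigroup generated by $-T$. For $w\in C^1([0,1];H)$ with $w(0)=0$,

$$S*w'=w-T(S*w).$$

Suppose that $\|S*w'\|_\infty\le C\|w\|_\infty$ for all such $w$. By density and closedness of $T$, the function $T(S*w)$ is then defined and continuous for every continuous $w$ vanishing at zero. For constant $w$, it equals $w-S(\cdot)w$, which is also continuous. This contradicts Baillon's theorem.

We can therefore choose $w_n$ with $\|S*w_n'\|_\infty\ge n$ and $\|w_n\|_\infty$ as small as we please. In the clock $s$, set $\zeta=w_n'(\cdot-n)$ on $[n,n+1)$. If the norms $\|w_n\|_\infty$ are small enough, integration by parts shows that $\xi$ has a bounded primitive. Thus (2.3) holds.

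If $\|x\|\le M$ after a last truncation, then

$$x(n+h)=S(h)x(n)+(S*w_n')(h)\qquad(0\le h\le1)$$

gives $n\le2M$ for all large $n$. This is impossible. ∎

In the last two examples, $a(t)=1/(1+t)$, $x^*=\theta=0$ and $V=\|x\|^2$. The vectors $e_n$ form the standard basis.

**Example 4** (the alternative (U) or (C) cannot be deleted). Let $H=\ell^2$, $B=0$ and $ge_n=n^{-2}e_n$. Divide the $s$-axis into consecutive intervals $I_n$ of length $n^2$, and put $\zeta=e_n/n$ on $I_n$. Then $\xi(t)\to0$, so (2.3) holds. All four assumptions of [1] are satisfied.

If no truncation occurs in $I_n$, the $n$-th coordinate equals $n(1-e^{-1})$ at the end of $I_n$. The process therefore cannot remain bounded after a last truncation. So there are infinitely many truncations, and $x$ does not converge. This disproves Theorems 1 and 2 of [1] as stated.

**Example 5** (for general monotone operators, tightness cannot be deleted from A2(c), or replaced by (4.1)). Regard complex $\ell^2$ as a real Hilbert space. Let $Be_n=i6^ne_n$ on its natural domain, and let $g=I$. Put

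$$\zeta(s)=\exp(-i6^ns)\,e_n\qquad(n\le s<n+1,\ n\ge0).$$

Then $\|\xi\|=1$. Since $dt=e^sds$, the integral of $\xi$ over any subinterval of the $n$-th interval has norm at most $2e^{n+1}6^{-n}$. So the noise satisfies (2.3) and has modulus $C\min(h,1)$, which passes the test (4.1).

If no truncation occurs in $[n,n+1]$, the $n$-th coordinate has absolute value $1-e^{-1}$ at $s=n+1$. If there are infinitely many truncations, the process is unbounded. In either case it does not converge to $\theta$.
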